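# Interference Graphs That Guarantee a Pure Nash Equilibrium in Spatial Spectrum Access Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users who reuse channels across space may have no stable channel assignment. A pure Nash equilibrium is known to exist on directed acyclic graphs, on directed forests under the congestion property, and on undirected graphs under Aloha. We replace these sufficient conditions by a necessary and sufficient one, for games with arbitrary user-specific data rates. Each user may have an unrestricted payoff, a payoff with the congestion property, or a reciprocal payoff such as that of Aloha. We show that all such games on a graph have a pure equilibrium if and only if the graph has no *destabilizing cycle*, which can be tested in linear time. With at least three channels, the congestion property guarantees an equilibrium exactly when no directed cycle has length three or more, and Aloha does so exactly when no directed cycle uses a one-way edge. Without destabilizing cycles, randomized best responses converge almost surely. If moreover no user is of the reciprocal type, we compute a strong equilibrium with polynomially many payoff evaluations and give best response paths of polynomial length. For random backoff with two channels, we show that recognizing the graphs that guarantee an equilibrium is coNP-hard.

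## I. Introduction

Cognitive radios gain much of their efficiency from spatial reuse, since users who are far apart can share a channel at no cost. Interference is then local, and differences in power and position often make it asymmetric. A designer usually knows who interferes with whom, while the data rates keep changing. It is therefore useful to know which interference graphs admit a stable channel assignment for all data rates.

This question has been studied through congestion games on graphs. Bilò *et al.* in [1] treated linear payoffs common to all players. Tekin *et al.* in [2] allowed player-specific payoffs on undirected graphs and proved existence on trees and loops. Southwell *et al.* in [3] added edge weights and directions. They proved existence on directed trees and acyclic graphs, and observed that odd directed cycles are an obstruction.

Chen and Huang in [4] introduced the spatial spectrum access game, in which a payoff may depend on the identities of the contending users. They showed that a pure Nash equilibrium exists on directed acyclic graphs, on directed forests under the congestion property, and on undirected graphs for Aloha and several related mechanisms. These conditions are only sufficient, and they do not cover general networks that mix the mechanisms. The same paper asked how to reach an equilibrium when the game has no potential.

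With two channels the problem is close to the theory of Boolean networks. A Boolean network without negative cycles has a fixed point (see [5], [6]), which extends Richardson's theorem on kernels [7]. This already gives existence for two channels under the congestion property when there is no odd directed cycle. Konishi *et al.* in [8] and Apt *et al.* in [9] obtained strong equilibria in coordination games with two strategies, and [9] also gave short improvement paths. Our arguments for bipartite graphs with two channels are adaptations of theirs. Kun *et al.* in [10] showed that equilibrium existence is NP-hard to decide for a given anti-coordination game on a directed graph. Bridoux *et al.* in [11] studied the complexity of the minimum number of fixed points over all Boolean networks on a given signed graph.

To our knowledge, no exact criterion was known for three or more channels, or for networks that mix the mechanisms. Our contributions are as follows.

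- *Exact condition for existence*: For any number $M\ge2$ of channels and any assignment of three payoff types to the users, we characterize the graphs on which every game has a pure Nash equilibrium (Theorem 1). On all other graphs, not even a constant-factor approximate pure equilibrium is guaranteed.
- *Convergence without a potential*: Whenever the condition holds, best responses can reach an equilibrium from every initial profile. If no user is of the reciprocal type, $2N^3$ updates suffice for $N$ users, and a strong equilibrium can be computed efficiently (Theorem 2).
- *Random backoff*: On graphs with only one-way edges, random backoff with $M\ge3$ guarantees an equilibrium exactly when the graph is acyclic. For $M=2$, deciding whether the guarantee holds is coNP-hard (Theorem 3).

The proofs are in the Appendix.

## II. System Model

We use the model of [4]. There is a set $\mathcal N$ of $N$ users and a set $\mathcal M=\{1,\dots,M\}$ of channels, with $M\ge2$. The **interference graph** $G=(\mathcal N,\mathcal E)$ is a directed graph without loops, where $(i,n)\in\mathcal E$ means that $i$ interferes with $n$. The set of interferers of $n$ is $\mathcal N_n$. An edge $(i,n)$ is **undirected** if $(n,i)\in\mathcal E$ as well, and **one-way** otherwise. A graph is undirected if all its edges are.

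A **directed cycle** of length $k\ge2$ is a sequence of distinct users $v_1,\dots,v_k$ with $(v_{j-1},v_j)\in\mathcal E$ for all $j$, where $v_0=v_k$. Thus an undirected edge is a directed cycle of length two. A *strong component* is a maximal strongly connected subgraph. The words *bipartite*, *chord*, *bridge* and *block* refer to the simple graph obtained by ignoring directions. A block is a maximal connected subgraph without a cut vertex.

Each user $n$ selects a channel $a_n$. Under the profile $\boldsymbol a$, its payoff is
$$U_n(\boldsymbol a)=u_n\big(a_n,\{i\in\mathcal N_n:a_i=a_n\}\big).$$
The games of [4] on interference graphs have the **product form**
$$u_n(m,S)=\theta_mB_m^n\,g_n(S).\tag{1}$$
Here $\theta_m\in(0,1]$ is the idle probability of channel $m$, $B_m^n>0$ is the mean data rate, and $g_n(S)\in(0,1]$ is the probability of winning the contention against $S$. Two standard mechanisms are the following.

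- *Aloha*: user $i$ contends with probability $p_i\in(0,1)$, and $g_n(S)=p_n\prod_{i\in S}(1-p_i)$.
- *Random backoff* with $\lambda_{\max}\ge2$ mini-slots: $g_n(S)=g(|S|)$, where
$$g(K)=\frac1{\lambda_{\max}}\sum_{\lambda=1}^{\lambda_{\max}}\Big(1-\frac{\lambda}{\lambda_{\max}}\Big)^K,\qquad g(0)=1.$$
This function is positive and strictly decreasing.

Our positive results do not need the product form, and all our counterexamples have it.

## III. Spatial Spectrum Access Game with User Types

To describe what is known about the users' payoffs, we label each user with one of three types.

**Definition 1 (Admissible Game).** A game is admissible for a labelling if it meets the following conditions.

- *Type F (free)*: $u_n$ is unrestricted.
- *Type C (congestion property)*: $u_n(m,S)\ge u_n(m,S')$ whenever $S\subseteq S'$.
- *Type R (reciprocal)*: there are weights $w_i>0$ and couplings $\kappa^m_{in}=\kappa^m_{ni}\ge0$, common to the whole game, such that every user $n$ of type R has
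$$u_n(m,S)=f_n\Big(b_n(m)-\sum_{i\in S}w_i\kappa^m_{in}\Big)\tag{2}$$
for some real numbers $b_n(m)$ and some strictly increasing $f_n$.

Users of type R also have the congestion property. The type covers the following models of [4].

- Aloha has $w_i=-\log(1-p_i)$ and $\kappa\equiv1$.
- Weighted sharing, with payoff $h_n\theta_mB_mw_n/(w_n+\sum_{i\in S}w_i)$, has $\kappa^m_{in}=1/(\theta_mB_m)$.
- Random backoff on identical channels has $w\equiv\kappa\equiv1$.
- The physical interference model with equal idle probabilities and symmetric distances $d_{in}$ has $\kappa^m_{in}=d_{in}^{-\alpha}$, with the transmission powers as weights.

A user is **satisfied** if its channel is a best response to the choices of the others. A **pure Nash equilibrium** is a profile in which all users are satisfied. For positive payoffs, a profile is a **$\rho$-approximate** pure equilibrium if no user can multiply its payoff by more than $\rho$ by switching.

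**Definition 2 (Weak Acyclicity [12]).** In a best response update, one unsatisfied user switches to a best response. A game is weakly acyclic if, from every profile, some finite sequence of such updates reaches a pure Nash equilibrium.

**Definition 3 (Strong Equilibrium).** A profile $\boldsymbol a$ is a strong equilibrium if there is no $\boldsymbol a'\ne\boldsymbol a$ with $U_n(\boldsymbol a')>U_n(\boldsymbol a)$ for every $n$ such that $a'_n\ne a_n$.

## IV. Existence of Nash Equilibria

### A. Destabilizing Cycles

We first describe the obstruction.

**Definition 4 (Destabilizing Cycle).** A directed cycle of length $k$ is destabilizing if at least one of the following holds.

1. It contains a user of type F.
2. It contains a user of type C or a one-way edge, $k\ge3$, and either $k$ is odd or $M\ge3$.

A graph may have exponentially many cycles. The next lemma reduces the search to strong components and blocks, so depth-first search decides in time $O(N+|\mathcal E|)$ whether a destabilizing cycle exists.

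**Lemma 1.** *The graph has no destabilizing cycle if and only if every strong component $H$ with at least two users has no user of type F and satisfies the following.*

*(a) If $M\ge3$, then $H$ is undirected, and every edge of $H$ at a user of type C is a bridge of $H$.*

*(b) If $M=2$, then each block of $H$ is bipartite, or is undirected with all its users of type R.*

### B. The Characterization

We can now state the main result.

**Theorem 1.** *Fix $M\ge2$, an interference graph $G$, and the types of the users. The following are equivalent.*

*(i) $G$ has no destabilizing cycle.*

*(ii) Every admissible game is weakly acyclic.*

*(iii) Every admissible game of product form has a pure Nash equilibrium.*

*(iv) For some $\rho\ge1$, every admissible game of product form has a $\rho$-approximate pure equilibrium.*

*If $M\ge3$, the equivalence still holds when (iii) and (iv) are restricted to games in which all users of type R use Aloha.*

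The implication from (i) to (ii) contains the existence conclusions of Corollaries 1–3 and Theorems 4–7 and 11 of [4]. Giving all users the same type yields three exact criteria.

**Corollary 1.** *All games on $G$ with unrestricted payoffs have a pure Nash equilibrium if and only if $G$ is acyclic.*

**Corollary 2.** *For $M\ge3$, all games on $G$ with the congestion property have a pure Nash equilibrium if and only if $G$ has no directed cycle of length at least three. Equivalently, every strong component is an undirected tree. For $M=2$, the condition is that $G$ has no odd directed cycle.*

**Corollary 3.** *For $M\ge3$, all Aloha games on $G$ have a pure Nash equilibrium if and only if every strong component of $G$ is undirected.*

The class in Corollary 2 is larger than the one generated by Lemmas 1 and 2 of [4]. Those lemmas add a user who interferes with nobody or who has at most one neighbor. They cannot produce the graph with undirected edges $\{1,2\},\{3,4\}$ and one-way edges $(1,3),(2,4)$, which Corollary 2 covers.

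The last sentence of Theorem 1 fails for two channels.

**Proposition 1.** *Let $M=2$, and let $G$ have the undirected edge $\{2,3\}$ and the one-way edges $(1,2),(1,3),(2,4),(3,4),(4,5),(5,1)$. The cycle $1,2,3,4,5$ is destabilizing, yet every Aloha game on $G$ has a pure Nash equilibrium.*

Hence, for $M=2$, condition (i) is exact for the full reciprocal type but only sufficient for Aloha.

## V. Distributed Algorithms for Reaching an Equilibrium

We next consider how the users can find an equilibrium. Suppose that in each period a uniformly random user is selected and, if unsatisfied, moves to a uniformly random best response. This user needs to know only its own current payoff on each channel. In a weakly acyclic game, the resulting finite Markov chain can reach an absorbing state from every state. We obtain the following.

**Corollary 4.** *If $G$ has no destabilizing cycle, then in every admissible game this process reaches a pure Nash equilibrium with probability one.*

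These games need not have a potential. Consider a one-way cycle of four users with two identical channels, where each user wants to avoid its predecessor. The updates $(1,1,2,2)\to(1,2,2,2)\to(1,2,2,1)$ end in a rotation of the initial profile, so they can be repeated forever (compare [9, Example 2]).

When no user has type R, we can give explicit bounds and also rule out deviations by groups. For $M\ge3$, every strong component is then an undirected tree. We treat the components in topological order and apply the following algorithm to each, with the channels of earlier components held fixed and absorbed into $u_n$.

**Algorithm 1 (Two-Pass Channel Selection on a Rooted Tree).**

1. *From the leaves to the root.* Let $C_n^m$ be the set of children of $n$ that claimed channel $m$. User $n$ claims a channel $c_n$ that maximizes $\bar u_n(m)=u_n(m,C_n^m)$, and reports it to its parent.
2. *From the root to the leaves.* The root selects its claim. For a user $n$ with parent $\pi$, let $\hat u_n(m)=u_n(m,C_n^m\cup\{\pi\})$ if $m=a_\pi$, and $\hat u_n(m)=\bar u_n(m)$ otherwise. If $a_\pi\ne c_n$, user $n$ selects $c_n$. Otherwise it selects a maximizer of $\hat u_n$.

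Each tree edge carries one channel index in each direction.

**Theorem 2.** *Suppose that no user has type R and that $G$ has no destabilizing cycle. Then every admissible game has the following properties.*

*(a) A strong equilibrium exists. For $M\ge3$, Algorithm 1 finds one with at most $(M+1)N$ payoff evaluations. For $M=2$, $O(N^3)$ evaluations suffice.*

*(b) From every profile, some sequence of at most $2N^3$ best response updates reaches a pure Nash equilibrium. For $M=2$, at most $2N$ updates suffice.*

In particular, a graph that guarantees a pure Nash equilibrium under the congestion property also guarantees a strong one.

## VI. Extension to the Random Backoff Mechanism

Random backoff has the congestion property, so the conditions of Corollary 2 are sufficient for it. They are not necessary, as complete undirected graphs show [4, Theorem 2]. We now ask whether this mechanism has a similarly simple criterion of its own.

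**Theorem 3.** *Fix $\lambda_{\max}\ge2$ and consider graphs in which every edge is one-way. Call $G$ stable if every random backoff game on $G$, with arbitrary rates $B_m^n$, has a pure Nash equilibrium.*

*(a) If $M\ge3$, then $G$ is stable if and only if it is acyclic.*

*(b) If $M=2$, then deciding whether $G$ is stable is coNP-hard, even when one user lies on all directed cycles.*

Unless P = NP, two-channel random backoff therefore has no criterion that can be tested in polynomial time.

## VII. Conclusion

For users with free, congestion or reciprocal payoffs and arbitrary rates, we have determined which interference graphs guarantee a pure Nash equilibrium. The same graphs guarantee the convergence of randomized best responses. Without reciprocal users, they also guarantee strong equilibria and short best response paths.

Two cases of the specific mechanisms remain unclassified here. One is Aloha with exactly two channels. The other is random backoff with at least three channels on graphs that contain undirected edges.

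## Appendix

### A. Proof of Lemma 1

A user lies on a directed cycle exactly when its strong component has at least two users. This settles the condition on type F, so assume that no such component contains a user of that type.

(a) Every edge inside a strong component lies on a directed cycle, and this cycle has length at least three if the edge is one-way. In an undirected graph, a user lies on a cycle of length at least three exactly when one of its edges is not a bridge. The two facts give (a).

(b) An odd directed cycle lies in a single block, which is not bipartite. Hence the stated condition excludes destabilizing cycles.

Conversely, assume that there is no destabilizing cycle, and let $Q$ be a non-bipartite block of $H$. A directed path between two users of $Q$ stays in $Q$, so $Q$ is strongly connected. It contains an odd directed cycle. Otherwise all its closed walks would be even, and the parity of walks from a fixed user would define a bipartition.

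This cycle is not destabilizing, so its edges are undirected. Let $K$ be a maximal 2-connected subgraph of $Q$ that contains the cycle and has only undirected edges. Any two distinct users of $K$ are joined in $K$ by paths of both parities. To see this, connect them to the odd cycle by two disjoint paths, using Menger's theorem, and go around the cycle in either direction.

Call a directed path in $Q$ an *ear* if its ends are distinct users of $K$, its inner users are outside $K$, and it is not an edge of $K$. An ear can be closed to an odd directed cycle through $K$. Its edges are therefore undirected, and adding it to $K$ contradicts maximality. So there are no ears.

Suppose that a user $z$ of $Q$ lies outside $K$. Take a directed path from $K$ to $z$ that leaves $K$ for the last time at $x$, and a directed path from $z$ that first meets $K$ at $y$. If $x\ne y$, their concatenation contains an ear. Hence all such paths use the same user $x(z)$ of $K$. It follows that adjacent users $z,z'$ outside $K$ have $x(z)=x(z')$, and that $z$ has no neighbor in $K$ other than $x(z)$. Then $x(z)$ is a cut vertex of $Q$, which is impossible.

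Thus $K$ contains all users of $Q$. Since there are no ears, it also contains all edges, and $Q$ is undirected. Finally, any edge of $K$ and an even path between its ends form an odd cycle. Every user of $Q$ therefore lies on an odd directed cycle and has type R. ∎

### B. Proof of Theorem 1

The implications (ii) ⇒ (iii) ⇒ (iv) are immediate. We prove (i) ⇒ (ii), and then show that (iv) fails whenever (i) does.

**1) Preliminary observations.** Fixing the channels of some users leaves an admissible game on the remaining users. For type R, the fixed interference is absorbed into $b_n(m)$. We also use three facts.

*(O1) Departure.* Let a satisfied user $n$ have the congestion property. If an interferer on channel $a_n$ moves elsewhere, then $n$ remains satisfied. Its own channel does not get worse, and no other channel gets better. This fact also underlies the tree inductions in [2], [4].

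*(O2) Potential.* Let $X$ consist of users of type R and induce an undirected graph. Fix the other users and absorb their interference into $b$. As in the Aloha potential of [4], define
$$\Phi=\sum_{n\in X}w_nb_n(a_n)-\sum_{\{i,n\}}w_iw_n\kappa^{a_n}_{in}\,I_{\{a_i=a_n\}},\tag{3}$$
where the second sum is over the edges inside $X$. When $n$ switches, $\Phi$ changes by $w_n$ times the change in the argument of $f_n$ in (2). Hence every best response update in $X$ increases $\Phi$.

*(O3) Alignment.* Let $M=2$, and let $X$ induce a bipartite graph of users with the congestion property. Give the two sides different *target* channels, and call a user *aligned* when it is on its target. When one user becomes aligned, every other user of $X$ finds its own target no worse and its other channel no better. In particular, satisfied aligned users stay satisfied.

Consequently, if all aligned users are satisfied, at most $|X|$ updates by unaligned users make all of $X$ satisfied. From an arbitrary profile, first let unsatisfied aligned users update until none is left. At most $2|X|$ updates are needed in total.

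**2) Proof that (i) implies (ii).** We use induction on $N$, the case $N=1$ being trivial. Induced subgraphs inherit (i). For a proper subset $X$ of the users, an *$X$-phase* is a finite sequence of best response updates within $X$ after which all of $X$ is satisfied. By induction, an $X$-phase exists from every profile.

If $G$ is not strongly connected, split the users into nonempty sets $X,Y$ with no edge from $Y$ to $X$. An $X$-phase followed by a $Y$-phase reaches an equilibrium. So assume that $G$ is strongly connected. By Lemma 1, all users have the congestion property.

*Case $M\ge3$.* The graph is undirected. If it has no bridge, all users have type R, and (O2) applies.

Otherwise choose a bridge $\{\ell,r\}$, with sides $X\ni\ell$ and $Y\ni r$, so that $|X|$ is minimum. No edge inside $X$ is a bridge, since it would cut off a smaller side. Thus $X=\{\ell\}$ or all users of $X$ have type R. In the first case, put $\Phi_X=u_\ell(a_\ell,\varnothing)$. In the second, let $\Phi_X$ be the function (3) for $X$ with the bridge deleted.

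A nonempty $X$-phase that starts and ends with $a_\ell\ne a_r$ strictly increases $\Phi_X$. This is clear for $X=\{\ell\}$. In the other case, the potential with $r$ fixed differs from $\Phi_X$ only by a term that vanishes when $a_\ell\ne a_r$.

Now alternate $X$-phases and $Y$-phases. Suppose some phase ends with $a_\ell=a_r$. After the next phase, the end of the bridge on the moving side is either on the same channel or has left it. By (O1), the other side is still satisfied, so we have an equilibrium.

If no phase ends this way, every nonempty $X$-phase after the first increases $\Phi_X$, and $Y$-phases do not change it. Eventually an $X$-phase that follows a $Y$-phase is empty. That profile is an equilibrium.

*Case $M=2$.* If $G$ is a single block, apply Lemma 1 and either (O2) or (O3). Otherwise let $Q$ be a block that contains exactly one cut vertex $r$. Put $X=Q\setminus\{r\}$ and $Y=\mathcal N\setminus X$. The only user of $Y$ adjacent to $X$ is $r$.

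Suppose first that $Q$ is bipartite. Run an $X$-phase and then a $Y$-phase. If $r$ is on the same channel as before the $Y$-phase, we have an equilibrium. Otherwise choose targets on $Q$ so that $r$ has just become aligned. The user $r$ is satisfied, and so are all aligned users of $X$ by (O3). Updates by unaligned users now make all of $Q$ satisfied. They do not affect $Y\setminus\{r\}$, so we reach an equilibrium.

Suppose next that $Q$ is undirected with all users of type R. For a profile $z$ of $X$ and $a_r=m$, let
$$\Psi(z,m)=\sum_{n\in X}w_nb_n(z_n)-\sum_{\{i,n\}\text{ edge of }Q}w_iw_n\kappa_{in}^{a_n}\,I_{\{a_i=a_n\}}.$$
Alternate the phases. Consider an $X$-phase that follows a $Y$-phase, takes $z$ to $z'$ while $r$ is on $m$, and does not end in an equilibrium. Then $r$ was satisfied at $z$ and is unsatisfied at $z'$.

Let $\bar m$ be the other channel. The difference between the arguments of $f_r$ on $m$ and on $\bar m$ is $(\Psi(z,m)-\Psi(z,\bar m))/w_r$ plus a term independent of $z$. Therefore
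$$\Psi(z',m)-\Psi(z',\bar m)<\Psi(z,m)-\Psi(z,\bar m).$$
By (O2), $\Psi(z',m)\ge\Psi(z,m)$. The two inequalities give $\Psi(z',\bar m)>\Psi(z,\bar m)$. Hence $\Psi(z,1)+\Psi(z,2)$ strictly increases in every such phase, while $Y$-phases leave $z$ unchanged. This can happen only finitely often, so an equilibrium is reached.

**3) Games without an equilibrium.** Suppose that a destabilizing cycle exists. We construct a game with
$$\log u_n(m,S)=b_n(m)-\sum_{i\in S}J_{in}.\tag{4}$$
Unless stated otherwise, $J_{in}=w_i\kappa_{in}$ on edges, where $\kappa$ is symmetric and independent of the channel. Unspecified weights and couplings equal 1, and $J_{in}=0$ on non-edges.

Such a game has product form, with $g_n(S)=\gamma_n\exp(-\sum_{i\in S}J_{in})$ and $B_m^n=e^{b_n(m)}/(\theta_m\gamma_n)$. For type R we take $\gamma_n=1-e^{-w_n}$, and for the other types we take $\gamma_n>0$ small. If $\kappa\equiv1$, the users of type R use Aloha with $p_i=1-e^{-w_i}$.

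We will choose a directed cycle $v_1,\dots,v_k$ and give each $v_j$ an ordered pair of channels from $(1,2),(2,3),(3,1)$. Through $b$, we make channel 1 strictly dominant for all users off the cycle, and we make the channels outside its pair strictly dominated for each $v_j$. In an equilibrium, $v_j$ then has a state $x_j\in\{0,1\}$, meaning the first or the second channel of its pair.

Let $D_j$ be the log-payoff of $v_j$ in state 1 minus that in state 0. It is affine in the other states, and $b_{v_j}$ lets us choose its constant term. We arrange that
$$D_j=\sum_{i\ne j}\alpha_{ji}\big(x_i-\tfrac12\big).$$
If $v_i$ and $v_j$ have the same pair, then $\alpha_{ji}=-2J_{v_iv_j}$. If their pairs differ, they share exactly one channel, which is first in one pair and second in the other. In that case $\alpha_{ji}=J_{v_iv_j}$.

With indices modulo $k$, it suffices to achieve
$$|\alpha_{j,j-1}|>\sum_{i\ne j,\,j-1}|\alpha_{ji}|\ \text{ for all }j,\qquad\prod_{j=1}^k\alpha_{j,j-1}<0.\tag{5}$$
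Indeed, an equilibrium must then have $x_j=x_{j-1}$ when $\alpha_{j,j-1}>0$ and $x_j=1-x_{j-1}$ otherwise. An odd number of reversals around the cycle is impossible.

*Case 1: a user $v_1$ of type F lies on a directed cycle.* Take a shortest directed cycle through $v_1$. It has no edge $(v_i,v_j)$ with $1\le i<j-1$. Give every user on it the pair $(1,2)$, and put $w_{v_j}=2^{-j}$. For $j\ge2$, the coefficient $\alpha_{j,j-1}$ is negative and dominates the others, because $2^{-(j-1)}>\sum_{i>j}2^{-i}$. For the free user, set $J_{v_kv_1}=(-1)^{k+1}$ and all other $J_{iv_1}=0$. Then (5) holds.

In the remaining cases, Case 1 does not apply, so each destabilizing cycle contains a one-way edge or a user of type C. We label the chosen cycle so that $(v_k,v_1)$ is one-way or $v_k$ has type C. In the latter situation we set $J_{v_1v_k}=0$, which preserves the congestion property. Either way, $\alpha_{k,1}=0$.

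*Case 2: $M=2$.* Take any destabilizing cycle, so that $k\ge3$ is odd. Give every user on it the pair $(1,2)$. Put $\kappa_{v_{j-1}v_j}=k+1-j$ for $1\le j\le k$, and $\kappa=1/k$ for all other pairs of users. Then $|\alpha_{j,j-1}|-|\alpha_{j,j+1}|\ge2$ for every $j$, while the remaining coefficients of $D_j$ total less than 2 in absolute value. All $k$ coefficients $\alpha_{j,j-1}$ are negative, so (5) holds.

*Case 3: $M\ge3$.* We first find a destabilizing cycle without chords.

Suppose some directed cycle uses a one-way edge. Take a shortest such cycle, with $(v_k,v_1)$ one-way, and let $j\ge i+2$ with $(i,j)\ne(1,k)$. An edge $(v_i,v_j)$ would give a shorter cycle through $(v_k,v_1)$. An edge $(v_j,v_i)$ would therefore be one-way, and it would close the shorter cycle $v_i,\dots,v_j$. So there is no chord.

Suppose instead that no directed cycle uses a one-way edge. Then all strong components are undirected. Take a shortest cycle of length at least three through a user $v_k$ of type C. A chord would split it into two shorter such cycles, at least one of which contains $v_k$. Again there is no chord.

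Give $v_1$ and $v_k$ the pair $(1,2)$, and give $v_2,\dots,v_{k-1}$ the pairs $(2,3)$ and $(3,1)$ alternately. Put $w_{v_j}=2k-j$. Then
$$\alpha_{1,k}=-2k,\qquad|\alpha_{1,2}|\le2k-2,\qquad\alpha_{j,j-1}=2k-j+1\quad(2\le j\le k).$$
Moreover, $|\alpha_{j,j+1}|\le2k-j-1$ for $2\le j<k$, and all other coefficients vanish. Hence (5) holds.

In each case the game is admissible and has no pure Nash equilibrium. It has finitely many profiles, so there is a $\delta>0$ such that in every profile some user can raise (4) by at least $\delta$. Multiply all $b$, $w$ and $J$ by a factor $\tau>(\log\rho)/\delta$, keeping $\kappa$ fixed. The resulting game has no $\rho$-approximate pure equilibrium, so (iv) fails. Cases 1 and 3 use $\kappa\equiv1$, which proves the last sentence of the theorem. ∎

### C. Proof of Proposition 1

For a profile $z$ of users 2 and 3, let $W_m(z)$ be their total weight on channel $m$. When user 1 is on channel $m$, their potential (3) has the form $\Psi(z)-w_1W_m(z)$. Let $z^m$ be a maximizer, so that both users are satisfied at $z^m$. Adding the two optimality inequalities, and using that $W_1+W_2$ is constant, gives $W_1(z^1)\le W_1(z^2)$.

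Put $x_n=I_{\{a_n=1\}}$, and let users 4, 5 and 1 best respond, with ties broken toward channel 1. Each of the four maps in
$$x_1\mapsto W_1\mapsto x_4\mapsto x_5\mapsto x_1$$
is non-increasing. Their composition is a non-decreasing map on $\{0,1\}$. It has a fixed point, which gives an equilibrium. ∎

### D. Proof of Theorem 2

We treat the strong components in topological order. For (a), any profitable joint deviation restricts to a profitable deviation in the first component that contains a deviating user. For (b), updates in later components do not affect earlier ones. It thus suffices to consider a single component.

A one-user component is trivial. By Lemma 1, any other component consists of users of type C. It is an undirected tree if $M\ge3$, and it is bipartite if $M=2$.

**1) Part (a) for trees.** Let $\boldsymbol a$ be the output of Algorithm 1, and set $\hat u_n=\bar u_n$ at the root. Since $\hat u_n\le\bar u_n$, with equality away from the parent's channel, $a_n$ always maximizes $\hat u_n$. A child whose claim differs from $a_n$ selects that claim. Every child on channel $a_n$ therefore belongs to $C_n^{a_n}$, and
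$$U_n(\boldsymbol a)\ge\hat u_n(a_n)=\max_m\hat u_n(m).\tag{6}$$

Suppose that $\boldsymbol a'\ne\boldsymbol a$ strictly benefits every user who moves. For a mover $n$, let $S_n$ consist of $C_n^{a'_n}$, together with the parent of $n$ if that parent uses $a'_n$ in $\boldsymbol a'$. Call $n$ *tight* if $U_n(\boldsymbol a)\ge u_n(a'_n,S_n)$. By (6), a mover closest to the root is tight.

Let $n$ be a tight mover. It gains strictly, so by the congestion property some child $i\in C_n^{a'_n}$ has $a'_i\ne a'_n$. Since $c_i=a'_n\ne a_n$, we have $a_i=c_i$, and so $i$ is a mover. By (6),
$$U_i(\boldsymbol a)\ge\hat u_i(c_i)=\bar u_i(c_i)\ge\bar u_i(a'_i)\ge u_i(a'_i,S_i).$$
Thus every tight mover has a child that is a tight mover, which is impossible in a finite tree. Each user makes $M$ evaluations in the first pass and at most one more in the second.

**2) Part (b) for trees.** We show by induction that $2s^3$ updates suffice for a rooted tree with $s$ users.

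Call a user *content* if it would be satisfied when the interference of its parent is ignored. Call it *blocked* if it is satisfied but not content, and *good* if it is content or blocked. Every satisfied user is good. We need two consequences of the congestion property.

- For a blocked user, the parent's channel differs from its own and is the unique best channel when the parent is ignored. Once the parent leaves that channel, moving to it is a best response update.
- A content user is satisfied unless it shares its parent's channel.

Call a user *frozen* if it is content and all its descendants are good. This depends only on the channels in its subtree.

*Stage 1.* While some user is not good, choose a deepest such user $v_0$. It is unsatisfied, and all its descendants are good.

- If $v_0$ has no blocked child, let it best respond. We call this a *simple update*.
- Otherwise choose a downward path $v_0,v_1,\dots,v_l$ such that $v_1,\dots,v_l$ are blocked and $v_l$ has no blocked child. Let $v_0$ best respond. Then, in order, let each $v_j$ move to the channel just vacated by $v_{j-1}$. We call this a *cascade*.

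No user in the subtree of a frozen user ever moves in this stage. Indeed, $v_0,\dots,v_l$ are not content, and every ancestor of $v_0$ has a descendant that is not good. Frozen users therefore stay frozen.

After a cascade, $v_l$ is content. Its children were content and remain so, and its deeper descendants are unaffected. So $v_l$ is newly frozen. Hence there are at most $s-1$ cascades, each with at most $s$ updates.

After a simple update, $v_0$ is good and all its children are frozen. If it is content, it is frozen. If it is blocked, its parent cannot make a simple update, so it stays blocked until the next cascade. Each user thus makes at most one simple update in each of the at most $s$ intervals delimited by the cascades. Stage 1 therefore ends after at most $2s^2$ updates.

*Stage 2.* All users are now good. Every unsatisfied user is content, is not the root, and shares its parent's channel. Consider the unsatisfied users with no unsatisfied ancestor. Their subtrees are disjoint and have at most $s-1$ users in total, and all users outside them are satisfied.

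Apply the induction hypothesis to each of these subtrees, with all other users fixed. The only outside user affected is the parent of the subtree's root, and it stays satisfied by (O1). We reach an equilibrium after at most $2s^2+2(s-1)^3\le2s^3$ updates in total.

**3) Two channels.** Part (b) is (O3). For part (a), we follow the approach of [8], [9]. Start with all users unaligned. While some nonempty set of unaligned users would all gain strictly by aligning together, align that set. Let $\boldsymbol a$ be the final profile, and suppose that a joint deviation from it benefits all movers.

If some movers are unaligned, then by (O3) they would also gain if the aligned movers stayed put. This contradicts the stopping rule, so all movers are aligned. Let $n$ be a mover that was aligned earliest, say in step $t$. Every user aligned before step $t$ is still aligned after the deviation.

By (O3), the new payoff of $n$ is at most its payoff just before step $t$. That payoff is less than its payoff just after step $t$, which is at most $U_n(\boldsymbol a)$. This is a contradiction.

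To find a set to align, start with all unaligned users, and repeatedly delete a member that would not gain if the current set aligned. By (O3), no member of a profitable set is ever deleted. Each search takes $O(N^2)$ evaluations, and there are at most $N+1$ searches. ∎

### E. Proof of Theorem 3

(a) Acyclic graphs are stable by Corollary 1. If $G$ is not acyclic, a shortest directed cycle has length at least three and has no chord. Use the channel pairs of Case 3 in Appendix B, and again make channel 1 dominant off the cycle.

Each $D_j$ then depends only on $x_{j-1}$. Since $g$ is strictly decreasing, $D_j$ is strictly increasing in $x_{j-1}$ for $j\ge2$ and strictly decreasing for $j=1$. Choose the rates so that the two values of each $D_j$ have opposite signs. An equilibrium would need $x_1=x_2=\dots=x_k$ and $x_1=1-x_k$, which is impossible.

(b) Put $x_n=I_{\{a_n=1\}}$ and $K_n=\sum_{i\in\mathcal N_n}x_i$. The ratio of the payoffs of $n$ on channels 1 and 2 is
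$$\frac{\theta_1B_1^n}{\theta_2B_2^n}\cdot\frac{g(K_n)}{g(|\mathcal N_n|-K_n)},$$
which is strictly decreasing in $K_n$. Every game therefore has best response rules of the form
$$x_n=I_{\{K_n\le t_n\}},\qquad t_n\in\{-1,0,\dots,|\mathcal N_n|\}.\tag{7}$$
Conversely, any thresholds give the unique best responses for suitable rates. So $G$ is stable exactly when the system (7) has a solution for all thresholds.

We reduce from 3-SAT. Given a formula with $L$ clauses, build the following graph, where $e_1$ denotes $c_1$.

| User | Interferers |
|---|---|
| $y_i$, for the positive literal of variable $i$ | $h$ |
| $\bar y_i$, for the negative literal of variable $i$ | $h,\ y_i$ |
| $c_j$, for $1\le j\le L$ | the literal users of clause $j$ |
| $d_j$, for $2\le j\le L$ | $c_j$ |
| $d'_j$, for $2\le j\le L$ | $e_{j-1}$ |
| $e_j$, for $2\le j\le L$ | $h,\ d_j,\ d'_j$ |
| $q$ | $e_L$ |
| $q'$ | $q$ |
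| $h$ | $q'$ |

All edges are one-way, and deleting $h$ leaves an acyclic graph. For given thresholds, $x_h$ thus determines all other states. Let $s_n\in\{-1,0,1\}$ be the change in $x_n$ when $x_h$ goes from 0 to 1, with $s_h=1$. For $n\ne h$, (7) gives
$$s_n\in\Big\{0,\ -\operatorname{sgn}\sum_{i\in\mathcal N_n}s_i\Big\}.\tag{8}$$

Conversely, every vector $s$ with $s_h=1$ that satisfies (8) is produced by some thresholds. Choose them in topological order. Take $t_n=-1$ if $s_n=0$, and otherwise let $t_n$ be the smaller of the two values of $K_n$.

The system (7) has no solution exactly when the rule of $h$ returns 1 at $x_h=0$ and returns 0 at $x_h=1$. Some $t_h$ achieves this if and only if $s_{q'}=1$. Hence $G$ is unstable exactly when (8) has a solution with $s_{q'}=1$.

Suppose there is such a solution. Then $s_q=-1$ and $s_{e_L}=1$. For $j\ge2$, the equality $s_{e_j}=1$ requires $1+s_{d_j}+s_{d'_j}<0$. This forces $s_{d_j}=s_{d'_j}=-1$, and hence $s_{c_j}=s_{e_{j-1}}=1$. So $s_{c_j}=1$ for all $j$, and each clause contains a literal user with $s=-1$. If $s_{y_i}=-1$, then (8) gives $s_{\bar y_i}=0$. The literals with $s=-1$ are therefore consistent, and they satisfy the formula.

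Conversely, take a satisfying assignment. Put $s=-1$ on the true literals and $s=0$ on the false ones. Put $s=1$ on all $c_j$, all $e_j$ and $q'$, and $s=-1$ on all $d_j$, all $d'_j$ and $q$. This vector satisfies (8) and has $s_{q'}=1$.

Thus $G$ is stable if and only if the formula is unsatisfiable. ∎
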